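# Sharp Label Complexity for Sparse Eigenfunction Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Belkin proposed a semi-supervised method that keeps the eigenvectors of a Gaussian kernel matrix having almost no sign change, and runs Lasso on their Nyström extensions. Their main theorem makes the design incoherent enough to select a $q$-sparse model from about $q^2/\lambda^2$ labeled and $q^2/(\gamma^2\lambda^2)$ unlabeled examples. Here $\lambda$ is the smallest retained eigenvalue and $\gamma$ is an eigengap. We determine, up to absolute constants, the worst-case number of labels needed for this conclusion. It is
$$\left(1+\frac{q\sqrt\nu}{\log(1+1/(q\nu))}\right)\frac1\lambda\log\frac2{\lambda\delta},$$
where $\delta$ is the failure probability and $\nu\le1$ is an observable measure of sign change. The upper bound holds for every distribution in every dimension, with no eigengap or separation assumption. With the precision recommended by Shi, Belkin and Yu for the sign test, the factor depending on $q$ disappears. The main tool is a product inequality for positive Gaussian mixtures.

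## 1. Introduction

Under the cluster assumption, unlabeled examples reveal the clusters, and labels are needed only to assign classes to them. Shi, Belkin, and Yu (2009) observed that a well separated cluster is typically represented by a kernel eigenvector of nearly constant sign. Sinha and Belkin (2009a; 2009b) used these eigenvectors as a dictionary for Lasso and proved that the resulting design matrix is incoherent. Their proof compares empirical eigenfunctions with population ones, and so it requires simple eigenvalues and an eigengap.

Later analyses of regression on empirical eigenfunctions also assume a gap (Ji et al. 2012; Kim and Kim 2026). Relative perturbation theory weakens this to a relative gap (Jirak and Wahl 2020). Schiebinger, Wainwright, and Yu (2015) prove near orthogonality of most embedded points from different clusters, for the normalized Laplacian of a mixture with small overlap. The strongest tool we know for the present question is concentration of the regularized covariance operator (Rudi, Canas, and Rosasco 2013; Minsker 2017). It gives incoherence from about $q^2/\lambda$ examples of each kind, without a gap, and we regard that bound as known. It makes no use of the signs of the eigenvectors.

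In this paper we show that $q^2/\lambda$ is optimal for unrestricted eigenvectors, and we find exactly how many labels the sign test saves. The table omits constants and logarithms. The quantity $\pi\ge\lambda$ is the smallest effective cluster mass.

| Result | Eigenvectors | Unlabeled | Labeled |
|---|---|---|---|
| Sinha and Belkin | simple, with gap $\gamma$ | $q^2/(\gamma^2\lambda^2)$ | $q^2/\lambda^2$ |
| Known tools; optimal by Theorem 4 | arbitrary | $q^2/\lambda$ | $q^2/\lambda$ |
| Corollary 1 | pass the Shi–Belkin–Yu test | $q^2/\lambda$ | $1/\lambda$ |
| Theorem 2 | $\nu\le\lambda/q^2$ | $1/\lambda$ | $1/\lambda$ |
| Theorem 3 | $\nu\le c(\lambda\pi^2/q)^2$ | $1/\lambda$ | $1/\pi$ |

Section 2 sets up the framework. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2. Semi-supervised Learning Framework

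### 2.1 Outline of the idea

Two orthogonal nonnegative vectors have disjoint supports. Eigenvectors that pass the sign test are therefore nearly disjoint on the unlabeled sample. We prove that, for the Gaussian kernel, their extensions are nearly disjoint at every point of $\mathbb R^d$. Each labeled example then contributes little to the correlation between two columns of the design. The labels no longer have to average out these correlations, and their main task is to reach every cluster.

### 2.2 Algorithm

Let the unlabeled points $z_1,\dots,z_u$ and the labeled points $x_1,\dots,x_l$ be independent draws from a distribution $P$ on $\mathbb R^d$. Their empirical measures are $P_u$ and $P_l$, and $Pf$ denotes $\int f\,dP$. Put
$$k(x,z)=e^{-|x-z|^2/(2\omega^2)},\qquad (K_u)_{st}=k(z_s,z_t)/u .$$
Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $K_u$ with $\lambda_i>0$. The Nyström extensions are
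$$\psi_i(x)=\frac1{\lambda_i\sqrt u}\sum_{s=1}^u v_i(s)k(x,z_s).$$

The algorithm of Sinha and Belkin has three steps.

1. Select the set $N$ of eigenvectors whose entries are all greater than $-\epsilon$ or all less than $\epsilon$.
2. Form the design matrix $\Psi=(\psi_i(x_s))_{s\le l,\,i\in N}$.
3. Fit the labels by Lasso, and classify by the sign of the fitted function.

We leave the algorithm unchanged but measure sign change differently. Write $v=v^+-v^-$ for the positive and negative parts of a vector. The *sign defect* of $v_i$ is
$$\nu_i=\big((v_i^-)^TK_uv_i^-/\lambda_i\big)^{1/2},$$
with the sign of $v_i$ chosen to make this smallest.

**Definition.** For $\lambda,\nu\in(0,1]$, a nonempty index set $N$ is a *$(\lambda,\nu)$-dictionary* if $\lambda_i\ge\lambda$ and $\min\{\nu_i,1\}\le\nu$ for all $i\in N$.

Taking $\nu=1$ imposes no sign restriction. Since $\operatorname{tr}K_u=1$, we have $|N|\le1/\lambda$. For the same reason, an eigenvector selected in step 1 satisfies
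$$\nu_i\le\epsilon\sqrt{u/\lambda_i}.\tag{1}$$

## 3. Analysis of the Algorithm

Let $C=\Psi^T\Psi/l$ and $C'_{ij}=C_{ij}/C_{ii}$. Define
$$M=\max_{i\ne j}|C'_{ij}|,\qquad \mu_q=\max_{|S|\le q,\ j\notin S}\|C_{SS}^{-1}C_{Sj}\|_1,$$
with the value $\infty$ when an inverse does not exist. The inequality $\mu_q<1$ is the irrepresentable condition for all supports of size at most $q$ and all signs. It is the condition on the design under which Lasso is sign consistent, and $M<1/(2q-1)$ implies it (Tropp 2004; Zhao and Yu 2006). Indeed $C_{SS}^{-1}C_{Sj}=(C'_{SS})^{-1}C'_{Sj}$, so a Neumann series gives $\mu_q\le qM/(1-(q-1)M)$.

The result we improve is the following.

**Theorem 1 (Sinha and Belkin 2009a, Theorem 3).** *Suppose that the eigenvalues of $K_u$ and of the population operator are simple and bounded away from zero up to the largest selected index. Let $\lambda$ and $\gamma$ be the eigenvalue and the population eigengap at that index. If $u>2048q^2\log(2/\delta)/(\gamma^2\lambda^2)$, then $M<1/(2q-1)$ with probability greater than $1-\delta-4\exp(-l\lambda^2/(50q^2))$.*

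Throughout, $0<\delta\le1/4$, and $q$ is a positive integer with $q\le1/\lambda$. The latter is automatic when $q\le|N|$. We write $A$ for sufficiently large and $c$ for sufficiently small positive absolute constants, and set
$$L=\log\frac2{\lambda\delta},\qquad \Gamma(q,\nu)=1+\frac{q\sqrt\nu}{\log(1+1/(q\nu))}.$$

### 3.1 Brief Overview of the Analysis

The analysis has three steps. A deterministic *separation* result bounds the products $\psi_i\psi_j$ in the reproducing kernel Hilbert space (RKHS) of the squared kernel $k^2$. *Finite sample* results transfer the first two moments of these products from $P_u$ to $P$. Finally, *concentration* over the labeled sample controls $M$. Population eigenfunctions are never used, which is why no eigengap appears.

### 3.2 Separation from the Sign Test

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the RKHS of $k$, and let $\|\cdot\|_*$ be the norm of the RKHS of $k^2$. Both norms dominate the supremum norm. Aronszajn (1950) showed that $\|fg\|_*\le\|f\|\|g\|$. For positive mixtures, the angle between $f$ and $g$ gives a stronger bound.

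**Lemma 1.** *If $f$ and $g$ are finite combinations of functions $k(\cdot,z)$ with nonnegative coefficients, then*
$$\|fg\|_*^2\le\|f\|\,\|g\|\,\langle f,g\rangle .$$

Equality holds for any two single Gaussians. For eigenvectors we obtain the following.

**Lemma 2.** *Let $i\neq j$ belong to a $(\lambda,\nu)$-dictionary, and put $B=3\sqrt\nu/\lambda$. Then*
$$\sup_x|\psi_i(x)\psi_j(x)|\le\|\psi_i\psi_j\|_*\le B,\qquad P_u|\psi_i\psi_j|\le4\nu .$$

The defect is computed from $K_u$, so our theorems need no assumption about it. The next statement is a standard perturbation bound in the manner of Davis and Kahan (1970). It shows that clustered data produce very small defects.

**Proposition 1.** *Suppose the unlabeled points split into groups at mutual distance at least $\Delta$, and let $K^0$ be the corresponding block diagonal part of $K_u$. Suppose the top eigenvalue of one block is at least $2\lambda$, is simple in $K^0$, and lies at distance at least $\gamma\in(0,1]$ from the other eigenvalues of $K^0$. If*
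$$\Delta\ge\omega\sqrt{2\log(4/(\gamma\lambda\nu))},$$
*then the corresponding eigenvector of $K_u$ has eigenvalue at least $\lambda$ and defect at most $\nu$.*

### 3.3 Finite Sample Results

We use a version of the known covariance bound that is uniform in the scale $t$. Put $\theta_n(t)=14\sqrt{\log(2/(t\delta))/(nt)}$.

**Lemma 3.** *Let $\kappa$ be a Gaussian kernel of any bandwidth, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta/16$, for all $t\in(0,1]$ with $\theta_n(t)\le1$ and all $f,g$ in the RKHS of $\kappa$,*
$$|(P-P_n)(fg)|\le\theta_n(t)\,(P_nf^2+t\|f\|_\kappa^2)^{1/2}(P_ng^2+t\|g\|_\kappa^2)^{1/2}.$$

Let $\mathcal E$ be the event that the unlabeled sample satisfies the conclusion of Lemma 3 for the kernels $k^{1/2}$, $k$ and $k^2$, and also
$$\sup_{\|h\|_*\le1}|(P-P_u)h|\le\big(1+\sqrt{2\log(4/\delta)}\big)/\sqrt u .\tag{2}$$
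The supremum in (2) has mean at most $u^{-1/2}$, and it changes by at most $2/u$ when one point is replaced. By the bounded differences inequality, (2) fails with probability at most $\delta/4$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

Our requirement on the unlabeled sample is
$$u\ge A\Big(1+q^2\min\{1,\nu/\lambda\}\Big)\frac L\lambda .\tag{3}$$

**Lemma 4.** *Put $\bar\nu=\nu$ if $\nu\ge q^{-2}$, and $\bar\nu=1/q$ otherwise. On $\mathcal E$, if (3) holds, then all $i\ne j$ in any $(\lambda,\nu)$-dictionary satisfy*
$$P\psi_i^2\ge\frac{15}{16},\qquad |P(\psi_i\psi_j)|\le\frac1{16q},\qquad P(\psi_i^2\psi_j^2)\le11B\bar\nu .$$

### 3.4 Concentration Results

In this subsection probabilities are conditional on the unlabeled sample. The choices of $N,\lambda,\nu$ and $q$ may all depend on that sample. Our main result is the following.

**Theorem 2.** *Let $P$ be any distribution on $\mathbb R^d$. On the event $\mathcal E$, which has probability at least $1-\delta$, every $(\lambda,\nu)$-dictionary $N$ for which (3) holds satisfies*
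$$\mathbb P\Big(M>\frac1{4q}\Big)\le|N|^2\exp\Big(-\frac{c\,l\lambda}{\Gamma(q,\nu)}\Big).$$
*In particular, $l\ge A\,\Gamma(q,\nu)L/\lambda$ labels give $M\le1/(4q)$ and $\mu_q\le1/3$ with probability at least $1-\delta$.*

There are three regimes:
$$\Gamma(q,\nu)\asymp\begin{cases}1,&\nu\le q^{-2},\\ 1+q\sqrt\nu/\log(2/(q\nu)),&q^{-2}\le\nu\le q^{-1},\\ q^2\nu^{3/2},&q^{-1}\le\nu\le1.\end{cases}$$
Since $L\le\log(2/\delta)/\lambda$ and $\gamma\le 1$, even the case $\nu=1$ needs no more examples than Theorem 1, up to absolute constants.

Shi, Belkin, and Yu (2009, Section 4.2) recommend, as a heuristic, testing $v_i$ with precision $\epsilon_i=\|v_i\|_\infty/u$. This choice puts the algorithm in the first regime.

**Corollary 1.** *Let $N$ consist of eigenvectors with eigenvalue at least $\lambda$ that pass the sign test with precision $\epsilon_i=\|v_i\|_\infty/u$. On $\mathcal E$, if $u\ge Aq^2L/\lambda$, then*
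$$\mathbb P\big(M>1/(4q)\big)\le|N|^2e^{-cl\lambda}.$$

A cluster that is wide compared with the bandwidth has an eigenvalue much smaller than its mass. For small enough defect, only the mass affects the number of labels. Define the *effective mass* $\pi_i=\|v_i\|_1^2/u$. If $v_i$ is constant on a cluster and zero elsewhere, this is the fraction of the points in that cluster. We always have $\lambda_i=v_i^TK_uv_i\le\pi_i\le1$.

**Theorem 3.** *Let $N$ be a $(\lambda,\nu)$-dictionary and $\pi=\min_{i\in N}\pi_i$. On $\mathcal E$, if $u\ge AL/\lambda$ and $\nu\le c(\lambda\pi^2/q)^2$, then*
$$\mathbb P\big(M>1/(4q)\big)\le|N|e^{-l\pi/256}.$$

Incoherence is sufficient for $\mu_q<1$ but not necessary. For comparison, we record what Lemma 3 alone gives for $\mu_q$.

**Proposition 2.** *On $\mathcal E$, if $\min\{u,l\}\ge AqL/\lambda$, then any $(\lambda,1)$-dictionary has $\mu_q\le1/3$ with probability at least $1-\delta$.*

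## 4. Lower Bounds

Let $N_\lambda=\{i:\lambda_i\ge\lambda\}$. Probabilities in this section are over both samples.

**Theorem 4.** *Let $q\ge2$, $\lambda\le c/q$ and $\delta\le1/4$.*

*(a) For every $\nu\in(0,1]$ there are $l\ge c\,\Gamma(q,\nu)L/\lambda$ and a distribution on $\mathbb R$ with the following property. For all large $u$, with probability greater than $\delta$, the set $N_\lambda$ is a $(\lambda,\nu)$-dictionary with more than $q$ elements and has $M>1/(2q-1)$.*

*(b) If $q\ge A$, there are $u\ge cq^2L/\lambda$ and a distribution on $\mathbb R$ such that, for all large $l$, the set $N_\lambda$ has $M>1/(2q-1)$ with probability greater than $\delta$.*

*(c) If $q\ge A$, there are $l\ge cqL/\lambda$ and a distribution on some $\mathbb R^d$ such that, for all large $u$, the set $N_\lambda$ has $\mu_q>1$ with probability greater than $\delta$.*

Part (a) shows that the number of labels in Theorem 2 is optimal in $q,\lambda,\nu$ and $\delta$ simultaneously, logarithms included. Part (b) shows that (3) is optimal for $\nu=1$.

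Part (c) shows that the benefit of the sign test persists for the irrepresentable condition itself. In the Kernel PCA basis $N_\lambda$, that condition needs order $qL/\lambda$ labels in the worst case. After the sign test of Corollary 1, order $L/\lambda$ labels suffice.

## 5. Conclusion

We have determined the worst-case number of labels needed to make a sparse eigenfunction basis incoherent. The sign test was introduced to locate clusters. It also certifies that the basis functions are nearly disjoint, and this saves a factor of $q^2$ in labels for incoherence and a factor of $q$ for irrepresentability.

As in Theorem 1, the results concern the design matrix. Recovering a particular model from noisy labels also requires its coefficients to exceed the noise level. We have not determined the optimal number of unlabeled examples for $\nu<1$.

## References

Aronszajn, N. 1950. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68:337–404.

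Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities.* Oxford University Press.

Davis, C., and Kahan, W. M. 1970. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7:1–46.

Ji, M.; Yang, T.; Lin, B.; Jin, R.; and Han, J. 2012. A simple algorithm for semi-supervised learning with improved generalization error bound. In *ICML*.

Jirak, M., and Wahl, M. 2020. Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.* 148. arXiv:1803.03868.

Kim, K., and Kim, J. 2026. Semi-supervised learning with noisy proxy covariates: Generalization bounds and distribution regression. arXiv:2606.00512.

Minsker, S. 2017. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127:111–119.

Rudi, A.; Canas, G. D.; and Rosasco, L. 2013. On the sample complexity of subspace learning. In *NIPS*.

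Schiebinger, G.; Wainwright, M. J.; and Yu, B. 2015. The geometry of kernelized spectral clustering. *Ann. Statist.* 43:819–846.

Shi, T.; Belkin, M.; and Yu, B. 2009. Data spectroscopy: Eigenspaces of convolution operators and clustering. *Ann. Statist.* 37. arXiv:0807.3719.

Sinha, K., and Belkin, M. 2009a. Semi-supervised learning using sparse eigenfunction bases. In *AAAI Fall Symposium FS-09-04*.

Sinha, K., and Belkin, M. 2009b. Semi-supervised learning using sparse eigenfunction bases. In *NIPS*, 1687–1695.

Tropp, J. A. 2004. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50:2231–2242.

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8:1–230.

Zhao, P., and Yu, B. 2006. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7:2541–2563.

## Appendix

The definition of $\psi_i$ gives
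$$\psi_i(z_s)=\sqrt u\,v_i(s),\qquad P_u(\psi_i\psi_j)=\mathbf 1_{i=j},\qquad\langle\psi_i,\psi_j\rangle=\mathbf 1_{i=j}/\lambda_i.\tag{4}$$
In particular $|\psi_i|\le\lambda_i^{-1/2}$ everywhere. The scalar concentration inequalities we use can be found in Boucheron, Lugosi, and Massart (2013).

### A.1 Proofs for Section 3.2

**Proof of Lemma 1.** Rescale so that $\omega=1$, and write $k_z=k(\cdot,z)$. Completing the square gives
$$k_zk_{z'}=e^{-|z-z'|^2/4}\,k^2\big(\cdot,(z+z')/2\big).$$
Euler's quadrilateral identity states that
$$|z-z'|^2+|w-w'|^2+|z+z'-w-w'|^2=|z-w|^2+|z'-w'|^2+|z-w'|^2+|z'-w|^2 .$$
Together these yield
$$\langle k_zk_{z'},k_wk_{w'}\rangle_*=\sqrt{k(z,w)k(z',w')}\,\sqrt{k(z,w')k(z',w)}.$$
Let $f=\sum a_zk_z$ and $g=\sum b_zk_z$. Sum the last identity against the nonnegative weights $a_zb_{z'}a_wb_{w'}$. The left side becomes $\|fg\|_*^2$. With these weights, $k(z,w)k(z',w')$ sums to $\|f\|^2\|g\|^2$, and $k(z,w')k(z',w)$ sums to $\langle f,g\rangle^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

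**Proof of Lemma 2.** The functions $e_i=\sqrt{\lambda_i}\,\psi_i$ are orthonormal in the RKHS of $k$. For the first claim it suffices to show $\|e_ie_j\|_*\le3\sqrt\nu$. If $\nu\ge1/9$, this follows from Aronszajn's inequality.

If $\nu<1/9$, write $e_i=p_i-r_i$, where
$$p_i=(\lambda_iu)^{-1/2}\sum_sv_i^+(s)k_{z_s},\qquad r_i=(\lambda_iu)^{-1/2}\sum_sv_i^-(s)k_{z_s}.$$
Then $\|r_i\|=\nu_i\le\nu$ and $\|p_i\|\le1+\nu$. Also $\langle p_i,p_j\rangle=\langle e_i+r_i,e_j+r_j\rangle\le2\nu+\nu^2$. We have
$$e_ie_j=p_ip_j-e_ir_j-r_ie_j-r_ir_j.$$
Apply Lemma 1 to the first term and Aronszajn's inequality to the others. This gives
$$\|e_ie_j\|_*\le(1+\nu)\sqrt{2\nu+\nu^2}+2\nu+\nu^2\le3\sqrt\nu .$$

For $\nu=1$ the second claim follows from Cauchy–Schwarz, so let $\nu<1$. Since $K_u$ has nonnegative entries,
$$-\lambda_i\|v_i^-\|_2^2=(v_i^-)^TK_uv_i\ge-(v_i^-)^TK_uv_i^-,$$
and therefore
$$\|v_i^-\|_2\le\nu_i.\tag{5}$$
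By orthogonality, the positive and negative terms of $\sum_sv_i(s)v_j(s)$ have equal total size. Hence
$$P_u|\psi_i\psi_j|=\sum_s|v_i(s)v_j(s)|=2\big((v_i^+)^Tv_j^-+(v_i^-)^Tv_j^+\big)\le4\nu.\qquad∎$$

**Proof of Proposition 1.** Put $\eta=\gamma\lambda\nu/4$. The entries of $K_u-K^0$ lie in $[0,\eta/u]$, so its norm is at most $\eta$. By Weyl's inequality, the corresponding eigenvalue $\lambda_i$ of $K_u$ is within $\eta$ of the block eigenvalue. In particular $\lambda_i\ge\lambda$.

The top eigenvector $w$ of the block is nonnegative by Perron's theorem. Since $\|(K^0-\lambda_i)v_i\|_2\le\eta$, the component of $v_i$ orthogonal to $w$ has norm at most $\eta/(\gamma-\eta)\le\lambda\nu$. Thus one of $\pm v_i$ has negative part of norm at most $\lambda\nu$, and $\nu_i\le\nu\sqrt\lambda\le\nu$. ∎

### A.2 Proofs for Section 3.3

**Proof of Lemma 3.** We use the following form of Bernstein's inequality. Let $Y_1,\dots,Y_n$ be independent centered symmetric matrices of norm at most $R$. Let $W=\sum\mathbb EY_j^2$ and $\sigma^2\ge\|W\|$. For $a\ge\sigma+R/3$,
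$$\mathbb P\Big(\Big\|\sum Y_j\Big\|>a\Big)\le8\Big(1+\frac{\operatorname{tr}W}{\sigma^2}\Big)\exp\Big(-\frac{a^2}{2\sigma^2+2Ra/3}\Big).$$
This is Theorem 7.7.1 of Tropp (2015), applied to both signs, after adding to $W$ a rank-one term that raises its norm to $\sigma^2$. It extends to a separable Hilbert space by compressing to increasing finite-dimensional subspaces.

Let $T=\mathbb E\,\kappa_X\otimes\kappa_X$ with $X\sim P$. Fix $s\in\{1,\frac12,\frac14,\dots\}$ such that $a=4\sqrt{\log(2/(s\delta))/(ns)}\le1/2$. For the sample points $X_j$, put
$$\xi_j=(T+s)^{-1/2}\kappa_{X_j},\qquad \Sigma=\mathbb E\,\xi_j\otimes\xi_j,\qquad Y_j=(\xi_j\otimes\xi_j-\Sigma)/n.$$
We have $\|\xi_j\|_\kappa^2\le1/s$, $\Sigma\preceq I$, $\operatorname{tr}\Sigma\le1/s$ and $W\preceq\Sigma/(ns)$. So we may take $R=\sigma^2=1/(ns)$, and
$$\mathbb P\Big(\Big\|\sum Y_j\Big\|>a\Big)\le(16/s)(s\delta/2)^5\le s\delta/32.$$
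These probabilities sum to at most $\delta/16$. Outside the exceptional events,
$$|(P-P_n)(fg)|\le a\,(Pf^2+s\|f\|_\kappa^2)^{1/2}(Pg^2+s\|g\|_\kappa^2)^{1/2}.$$
Taking $g=f$ shows that $Pf^2+s\|f\|_\kappa^2\le2(P_nf^2+s\|f\|_\kappa^2)$. Given $t$, choose the dyadic $s\in(t/2,t]$. Then $2a\le\theta_n(t)\le1$, and the claim follows. ∎

**Proof of Lemma 4.** By (4) and Lemma 3 for $k$,
$$|P(\psi_i\psi_j)-\mathbf 1_{i=j}|\le2\theta_u(\lambda)=28\sqrt{L/(\lambda u)}.\tag{6}$$
This gives the first claim.

Let $h=\psi_i\psi_j$ with $i\ne j$, so that $P_uh=0$. By (2) and Lemma 2,
$$|Ph|\le3B\sqrt{L/u}=9\sqrt{\nu/\lambda}\,\sqrt{L/(\lambda u)}.$$
Under (3), the smaller of this bound and (6) is at most $1/(16q)$.

Lemma 2 also gives $P_uh^2\le4\nu B$. Lemma 3 for $k^2$ then yields
$$Ph^2\le2P_uh^2+t\|h\|_*^2\le8\nu B+tB^2\qquad\text{whenever }t\le 1\text{ and }\theta_u(t)\le1 .$$

If $\nu<q^{-2}$, take $t=\lambda$. The right side is $(8\nu+3\sqrt\nu)B\le11B/q$.

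If $\nu\ge q^{-2}$, take $t=\lambda\sqrt\nu$, which makes the right side $11\nu B$. To check that this $t$ is allowed, note that $t\ge\lambda/q\ge\lambda^2$, so $\log(2/(t\delta))\le2L$. Both $\sqrt\nu$ and $\min\{1,\nu/\lambda\}$ are at least $1/q$, so (3) gives $ut\ge AL$. Hence $\theta_u(t)\le1$. ∎

### A.3 Proofs for Section 3.4

**Proof of Theorem 2.** The variables $\psi_i(x_s)^2$ lie in $[0,1/\lambda]$ and have mean at least $15/16$. Chernoff's bound gives $\mathbb P(C_{ii}<1/2)\le e^{-l\lambda/10}$.

For the off-diagonal entries we use Bennett's inequality. Consider $l$ i.i.d. centered variables bounded by $b$, with variance at most $V$. Their average exceeds $s$ in absolute value with probability at most $2\exp(-\frac{ls}{2b}\log(1+bs/V))$.

Apply this to $\psi_i\psi_j-P(\psi_i\psi_j)$ with $b=2B$, $V=11B\bar\nu$ and $s=1/(16q)$. Lemma 4 gives
$$\mathbb P\Big(|C_{ij}|>\frac1{8q}\Big)\le2\exp\Big(-\frac{l\lambda}{192\,q\sqrt\nu}\log\Big(1+\frac1{88q\bar\nu}\Big)\Big)\le2e^{-cl\lambda/\Gamma(q,\nu)}.$$
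When $\nu\ge q^{-2}$, the last step uses $\log(1+x/88)\ge\log(1+x)/88$. Otherwise it uses $q\bar\nu=1$ and $q\sqrt\nu<1$.

If none of these events occurs, then $M\le1/(4q)$. A union bound over indices and unordered pairs proves the displayed inequality. The last assertion follows from $|N|\le1/\lambda$. ∎

**Proof of Corollary 1.** By (4), $\|v_i\|_\infty\le(\lambda u)^{-1/2}$. So (1) gives $\nu_i\le1/(\lambda u)\le q^{-2}$. Apply Theorem 2 with $\nu=q^{-2}$, for which $\Gamma<3$. ∎

**Proof of Theorem 3.** Let $\theta=\theta_u(\lambda)\le1/8$. Apply Lemma 3 for $k^{1/2}$ to the unit vectors $f=g=k^{1/2}(\cdot,z)$. This gives
$$|(P-P_u)k_z|\le\theta(P_uk_z+\lambda)\qquad\text{for every }z.$$
Let $\mathbf 1$ be the all-ones vector, so that $P_uk_{z_s}=(K_u\mathbf 1)_s$. Cauchy–Schwarz gives $\mathbf 1^TK_uv_i^-\le\nu\sqrt{u\lambda_i}$. Using $|v_i|=v_i+2v_i^-$, we obtain
$$|(P-P_u)\psi_i|\le\frac{\theta\,(\mathbf 1^TK_u|v_i|+\lambda\|v_i\|_1)}{\lambda_i\sqrt u}\le2\theta\big(\sqrt{\pi_i}+\nu/\sqrt\lambda\big).$$
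By (5), $P_u\psi_i\ge\sqrt{\pi_i}-2\nu$. The assumption on $\nu$ now gives $P\psi_i\ge\sqrt{\pi_i}/2$. By (6), $P\psi_i^2\le2$.

Let $D_i=\{x:\psi_i(x)\ge\sqrt{\pi_i}/4\}$. As in the Paley–Zygmund inequality,
$$\sqrt{\pi_i}/4\le P(\psi_i\mathbf 1_{D_i})\le\sqrt{2P(D_i)},$$
so $P(D_i)\ge\pi/32$. By Chernoff's bound, $P_l(D_i)\ge\pi/64$ for all $i\in N$, except with probability $|N|e^{-l\pi/256}$. In that case $C_{ii}\ge\pi^2/1024$. Lemma 2 gives $|C_{ij}|\le B$ for every labeled sample. Hence $M\le3072\sqrt\nu/(\lambda\pi^2)\le1/(4q)$. ∎

**Proof of Proposition 2.** Let $f=\sum_{i\in N}a_i\psi_i$ with $\|a\|_2=1$. By (4), $P_uf^2=1$ and $\lambda\|f\|^2\le1$. Apply Lemma 3 to each sample. With probability at least $1-\delta$, for all such $f$,
$$|Pf^2-1|\le2\theta_u(\lambda),\qquad|Pf^2-P_lf^2|\le\theta_l(\lambda)(P_lf^2+1).$$
Both values of $\theta$ are at most $1/2$, so $P_lf^2\le5$. Thus $\|C-I\|\le2\theta_u(\lambda)+6\theta_l(\lambda)\le1/(4\sqrt q)$. It follows that
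$$\|C_{SS}^{-1}C_{Sj}\|_1\le\sqrt q\,\|C_{SS}^{-1}\|\,\|C_{Sj}\|_2\le1/3.\qquad∎$$

### A.4 Proof of Theorem 4

All the distributions below have finite support. Suppose the atoms have empirical masses $\hat w_x>0$ in the unlabeled sample. The nonzero eigenpairs of $K_u$ then correspond to those of
$$\hat H_{xx'}=\sqrt{\hat w_x\hat w_{x'}}\,k(x,x').$$
A unit eigenvector $f$ of $\hat H$ has Nyström extension $f_x/\sqrt{\hat w_x}$ at the atom $x$, and its defect can be computed from $\hat H$. As $u\to\infty$, $\hat H$ converges almost surely to the matrix $H$ formed from the true masses $w_x$. Eigenvectors of simple eigenvalues converge up to sign, and so do their defects.

We need an elementary bound on Poisson tails.

**Lemma 5.** *For every $y>0$ there is $\zeta\ge cL/(y\log(1+y))$ such that a Poisson variable $X$ of mean $\zeta$ satisfies*
$$\mathbb P\big(X\ge(1+y)\zeta\big)\ge c\min\{(1+y)^{-1},e^{-L/2}\}.$$
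*If $y\le1/2$, then $\zeta\ge4$, and the same bound holds for the event $(1+y)\zeta\le X\le2\zeta$.*

*Proof.* Put $\zeta_0=1/(1+y)$ if $y>1/2$, and $\zeta_0=y^{-2}$ otherwise. At mean $\zeta_0$ the event in question has probability $p_0\ge c/(1+y)$. Indeed, in the first case it is $\{X\ge1\}$. In the second it is $\{\zeta_0+\sqrt{\zeta_0}\le X\le2\zeta_0\}$. That interval contains an integer, which handles bounded $\zeta_0$, and the central limit theorem handles large $\zeta_0$.

Thus $p_0\ge(2+y)^{-a}$ for an absolute constant $a$. Let $J=\lceil L/(4a\log(2+y))\rceil$ and $\zeta=J\zeta_0$, which has the required size. Writing $X$ as a sum of $J$ independent Poisson variables shows that the probability is at least $p_0^J$. This is at least $c/(1+y)$ if $J=1$, and at least $e^{-L/2}$ if $J\ge2$. ∎

In each construction we first give the relevant sample a Poisson size with mean $n\ge cL/\lambda$. The counts $X_x$ at the atoms are then independent Poisson variables with means $nw_x$. Two facts hold once $\lambda q$ is below a small enough absolute constant.

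**(P1)** Suppose that at least $1/(64\lambda)$ independent events each have probability at least an absolute constant times $\min\{1/q,e^{-L/2}\}$. Since $e^{-L/2}=\sqrt{\lambda\delta/2}$, their probabilities sum to at least $12\delta$. So at least one occurs with probability at least $1-e^{-12\delta}>3\delta$.

**(P2)** The sample size falls outside $[n/2,2n]$ with probability at most $2e^{-n/8}\le\delta$. So an event of probability greater than $2\delta$ has probability greater than $\delta$ for some fixed sample size in $[n/2,2n]$.

#### Part (a)

*One block.* Let $t=c_1\sqrt\nu$, where $c_1$ is a small absolute constant. A block consists of atoms $1$ and $2$ and their midpoint $3$, with masses $4\lambda$, $2\lambda$ and $t\lambda$. Space them so that $k(1,3)=k(2,3)=\sqrt t$, which gives $k(1,2)=t^2$. The corresponding block of $H$ is
$$\lambda\begin{pmatrix}4&\sqrt8\,t^2&2t\\ \sqrt8\,t^2&2&\sqrt2\,t\\2t&\sqrt2\,t&t\end{pmatrix}.$$
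Its eigenvalues are $\lambda(4+O(t))$, $\lambda(2+O(t))$ and $\lambda\,O(t)$. The first two unit eigenvectors are $f=(1,0,0)+O(t)$ and $g=(0,1,0)+O(t)$.

The third row of the eigenvalue equation gives $f_3=t/2+O(t^2)$ and $g_3=t/\sqrt2+O(t^2)$. The second row for $f$ and the first row for $g$ then show that $f_2$ and $-g_1$ are positive and of order $t^2$. For small $c_1$ we therefore have
$$0<f_2\le g_2,\qquad0<f_3\le g_3,\qquad f_3g_3>t^2/4,\qquad 0<|g_1|<f_1.\tag{7}$$
The defect of $f$ is zero. The defect of $g$ is $O(t^2)$, which is less than $\nu$.

*An idealized model.* Take $\lfloor1/(16\lambda)\rfloor$ blocks, and put the remaining mass, which exceeds $1/2$, on one more atom. For now, treat this atom and the blocks as having kernel zero between them, and use the eigenvectors $f,g$ of each block. Put $R_x=X_x/(nw_x)$ for the labeled counts. Up to a common factor that does not affect $M$,
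$$C_{fg}=\sum_xR_xf_xg_x,$$
and likewise for $C_{ff}$ and $C_{gg}$. We describe two events on which a block violates incoherence.

*First event.* Let $n=n_1=L/(6\lambda)$. The event $X_2=X_3=0<X_1$ has probability at least $e^{-L/2}/2$. On it, $|C_{fg}|/C_{gg}=f_1/|g_1|>1$.

*Second event.* Suppose $\nu\ge q^{-2}$. Put $y=4/(qt^2)$, which is $O(q)$, and take $\zeta$ from Lemma 5. Let
$$n=n_2=\zeta/(t\lambda)\ge c\,(\Gamma(q,\nu)-1)L/\lambda.$$
Assume $n_2\ge n_1$. Then $X_1$ and $X_2$ have means bounded away from zero, so $R_1\le1\le R_2$ has probability at least $c$. Hence the event
$$R_1\le1\le R_2,\qquad R_3\ge1+y$$
has probability at least $c\min\{1/q,e^{-L/2}\}$. On it, orthonormality and (7) give
$$C_{fg}=\sum_{x=2,3}(R_x-R_1)f_xg_x>\frac1q,\qquad C_{ff}=R_1+\sum_{x=2,3}(R_x-R_1)f_x^2\le1+C_{fg}.$$
So $C_{fg}/C_{ff}>1/(q+1)\ge1/(2q-1)$.

Use the second event if $\nu\ge q^{-2}$ and $n_2\ge n_1$, and the first event otherwise. In either case $n\ge c\,\Gamma(q,\nu)L/\lambda$. By (P1) and (P2), there is a fixed $l\ge n/2$ for which some block violates incoherence with probability greater than $\delta$.

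*Removing the idealization.* For this $l$ there are finitely many count vectors. Each violation is a strict inequality with a positive denominator, so the conclusion survives small changes of the masses and eigenvectors.

Multiply the masses in the $h$th block by $1+h\eta$, with $\eta>0$ small, and adjust the last atom. This preserves the block eigenvectors and makes all eigenvalues distinct. Next, place the blocks and the last atom sufficiently far apart on $\mathbb R$. Finally let $u\to\infty$.

With probability tending to one, $N_\lambda$ consists of two eigenvectors per block and one for the last atom. There are more than $q$ of these, and all have defect less than $\nu$. ∎

#### Part (b)

Take $\lfloor1/(32\lambda)\rfloor$ pairs of atoms, each atom of mass $w=8\lambda$, and one more atom for the remaining mass. Let the kernel within pair $h$ be $\rho_h\in(1/3,1/2)$. For now, set all other off-diagonal kernel values to zero.

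Put $y=10/q\le1/2$, take $\zeta$ from Lemma 5, and let $n=\zeta/w\ge cq^2L/\lambda$. For the *unlabeled* counts of a pair, the event
$$(1+y)\zeta\le X_1\le2\zeta,\qquad\zeta/2\le X_2\le\zeta\tag{8}$$
has probability at least $ce^{-L/2}$. By (P1) and (P2), there is a fixed $u\in[n/2,2n]$ for which some pair satisfies (8) with probability greater than $\delta$.

Both eigenvalues of such a pair are at least $(1-\rho_h)X_2/u>w/8=\lambda$. Its eigenvectors are $f=(\cos\phi,\sin\phi)$ and $g=(-\sin\phi,\cos\phi)$. Since $1\le X_1/X_2\le4$,
$$\sin\phi\cos\phi=\Big(4+\frac{(X_1-X_2)^2}{\rho_h^2X_1X_2}\Big)^{-1/2}>\frac15 .$$
As $l\to\infty$, $C_{fg}$ tends to $uw\sin\phi\cos\phi\,(1/X_2-1/X_1)$. The entry $C_{ff}$ tends to a positive limit that is at most $uw/X_2$. The limiting ratio is therefore at least $y/(5(1+y))>1/q$.

It remains to remove the idealization. There are finitely many unlabeled count vectors. When both counts of a pair are positive, its two eigenvalues are distinct and strictly monotone in $\rho_h$. A generic choice of the $\rho_h$ thus makes these eigenvalues simple in $\hat H$ for every count vector. The conclusion then persists when the pairs and the last atom are placed sufficiently far apart on $\mathbb R$. ∎

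#### Part (c)

Let $q'$ be the largest power of two not exceeding $q$. Take $m=q'\lfloor1/(4\lambda q')\rfloor$ pairs of atoms, each atom of mass $w=1/(2m)\in[2\lambda,4\lambda]$. Let $f_h$ and $g_h$ be the vectors $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ supported on pair $h$.

Divide the pairs into groups of $q'$. Let $U$ be the orthogonal matrix whose columns are all the $f_h$, followed by the normalized Hadamard transform of the $g_h$ within each group. Suppose first that $U$ is the eigenvector matrix of $H$. Then $C$ is proportional to $U^T\operatorname{diag}(X_x)U$, where the $X_x$ are the labeled counts.

Put $y=4/\sqrt{q'}\le1/2$, take $\zeta\ge cqL$ from Lemma 5, and let $n=\zeta/w$. For $q\ge A$, the probability that some count vanishes is at most $2me^{-\zeta}\le\delta$. By (P1) and (P2), there is a fixed $l\ge cqL/\lambda$ such that, with probability greater than $\delta$, all counts are positive and some pair $h$ satisfies (8).

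Let $S$ index the Hadamard columns of the group containing $h$, and let $j$ index $f_h$. Then $C_{SS}^{-1}C_{Sj}$ is the coefficient vector of the projection of $f_h$ onto those columns, in the inner product weighted by the counts. Different pairs have disjoint supports, so this projection is $\frac{X_1-X_2}{X_1+X_2}\,g_h$. Therefore
$$\|C_{SS}^{-1}C_{Sj}\|_1=\sqrt{q'}\,\frac{X_1-X_2}{X_1+X_2}\ge\frac{y\sqrt{q'}}3=\frac43 .$$

It remains to realize $U$, up to an arbitrarily small perturbation, with a Gaussian kernel. The first column of $U$ is nonnegative. Choose a nearby orthogonal matrix $\tilde U$ whose first column is strictly positive. Choose a diagonal matrix $\Lambda$ with distinct positive entries, the first so large that $Q=\tilde U\Lambda\tilde U^T$ has positive entries. Put
$$H=\frac{I+\eta Q}{\operatorname{tr}(I+\eta Q)},\qquad w_x=H_{xx}.$$
The eigenvector matrix of $H$ is $\tilde U$, and its eigenvalues are distinct. As $\eta\to0$, the masses and the eigenvalues all tend to $w>\lambda$.

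The required kernel values $H_{xx'}/\sqrt{w_xw_{x'}}$ correspond to squared distances $2\omega^2\log(1/\eta)+O(1)$. After rescaling, these converge to the squared distances of a regular simplex, whose Gram matrix relative to one vertex is positive definite. For small $\eta$ they are therefore realized by points in $\mathbb R^{2m-1}$. Letting $u\to\infty$ and using continuity as in part (a) completes the proof. ∎
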